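# The Approximation Power of Interval-Certified Deep ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Every continuous function on $[0,1]^d$ can be approximated by a ReLU network on which interval bound propagation returns the range of the function over every box to within $\epsilon$. We determine how large such networks have to be. For $\alpha$-Hölder functions, $0<\alpha\le1$, the optimal number of nonzero weights is $\epsilon^{-\gamma}$ up to logarithmic factors, where
$$\gamma=\frac d\alpha\max\Big\{\frac12,\ \frac{d-1+\alpha}{2d-1}\Big\}.$$
For Lipschitz functions the exponent is $d^2/(2d-1)$, compared with $2d+1$ for the known constructions and $d/2$ for approximation without certification. In every dimension, certification leaves the exponent unchanged if and only if $\alpha\le1/2$. The upper bound is attained at fixed width, and the lower bound holds for all depths, widths, and real weights. We also prove that every continuous function that is not monotone along some axis-parallel line requires at least of order $1/\epsilon$ weights, however smooth it is.

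## 1 Introduction

Interval bound propagation (IBP) encloses the outputs of a network over a box of inputs by evaluating the network in interval arithmetic. It is a basic tool of certified training [7, 10]. Baader, Mirman, and Vechev [1] showed that every continuous function has a ReLU approximant whose IBP enclosures are accurate to within $\epsilon$ on all boxes. Wang, Albarghouthi, Prakriya, and Jha [13] extended this theorem to other activation functions and proved that finding such approximants is computationally hard when the dimension grows. Exact enclosures are impossible in general [9], even with tighter single-neuron relaxations [2].

These results leave open how the size of the network has to depend on $\epsilon$. The constructions in [1, 13] use one subnetwork for each level of the function and each box of a grid, which amounts to $O(\epsilon^{-1-2d/\alpha})$ weights for $\alpha$-Hölder functions. Without certification, the optimal number is of order $\epsilon^{-d/(2\alpha)}$, by a theorem of Yarotsky [16]. To our knowledge, no bounds between these two were known.

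This paper closes the gap. Theorems 4.2 and 5.3 show that the correct exponent is
$$\gamma=\frac d\alpha\max\Big\{\frac12,\ \frac{d-1+\alpha}{2d-1}\Big\}.\tag{1}$$
For the upper bound, we write an arbitrary function as an iterated median of monotone functions, in a way that survives interval arithmetic. We then realize the monotone functions by table lookups that use monotone operations only. For the lower bound, we use that each interval endpoint changes sign at most once as the input box grows. This limits the number of neurons that can take part in a lookup at a typical location.

Several ingredients come from earlier work. The lookups use bit extraction [3] from blocks of data, as in [12, 16]. Replacing a negation by a monotone computation that is correct on a critical set of inputs goes back to Berkowitz [4]. The connection between uncertain inputs and monotone circuits is familiar from hazard-free computation [8], and splitting a box at dyadic points is standard in range searching [5]. Width is kept fixed by carrying the input and a few running values through successive subnetworks, as in [11]. The lower bound refines the sign-pattern counting of [6].

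**Notation.** We write $[\![a,b]\!]=[a,b]\cap\mathbb Z$, $\rho(x)=\max\{x,0\}$, and $\sigma(x)=\min\{\rho(x),1\}$. For integers $x,j$ we have $\sigma(x-j+1)=\mathbf 1\{x\ge j\}$. Vectors are compared componentwise, $e_i$ is the $i$-th unit vector, and a box is a set $[l,u]=\{x:l\le x\le u\}$ with $l\le u$. Logarithms are binary. Implicit constants depend only on $d$ and $\alpha$.

## 2 Setup and basic interval calculus

**Definition 2.1.** *A ReLU network is a composition $\Phi=F_L\circ\rho\circ\dots\circ\rho\circ F_1$ of affine maps and componentwise ReLUs. Its depth is $L$, its width is the largest dimension of a layer, and its connectivity is the number of nonzero weights and biases. For $F(x)=Ax+b$ and $A^\pm=\rho(\pm A)$, set*
$$F^\#[l,u]=[A^+l-A^-u+b,\ A^+u-A^-l+b],\qquad \rho^\#[l,u]=[\rho(l),\rho(u)].$$
*The IBP map $\Phi^\#$ is the corresponding composition.*

We have $\Phi^\#(\{x\})=\{\Phi(x)\}$, and enlarging the input box can only enlarge the intervals that occur in the computation. We call the latter fact the *inclusion property*.

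**Definition 2.2.** *A network $\Phi$ $\epsilon$-certifies $f\in C([0,1]^d)$ if, for every box $B\subseteq[0,1]^d$,*
$$\Phi^\#(B)\subseteq\big[\min_Bf-\epsilon,\ \max_Bf+\epsilon\big].$$

Taking $B=\{x\}$ gives $\|\Phi-f\|_\infty\le\epsilon$. By the inclusion property, the endpoints of $\Phi^\#(B)$ are then within $\epsilon$ of $\min_Bf$ and $\max_Bf$. This is the notion used in [1, 13].

We describe networks by programs. A *program* is a sequence of assignments to real registers, each of the form $z\leftarrow az'+bz''+c$ with distinct registers $z',z''$, or of the form $z\leftarrow\rho(z')$. Its length is the number of assignments. It runs on intervals by the rules of Definition 2.1.

**Lemma 2.3.** *Consider a program of length $T$ with $w$ registers, and a box $B_0$ of inputs. There is a network of width $w$ and depth $T+2$ whose IBP map agrees with the interval output of the program on all boxes $B\subseteq B_0$.*

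A program is *monotone* if it is composed of affine assignments with $a,b\ge0$, of $\rho$, and of the operation $\min\{z,0\}=-\rho(-z)$. In particular, it may use $\sigma$ and take minima with constants.

**Lemma 2.4.** *(i) A monotone program $\Psi$ has interval output $[\Psi(l),\Psi(u)]$ on $[l,u]$.*

*(ii) Every program with input $x$ can be simulated step by step by a monotone program with input $(x,-x)$ that maintains $z$ and $-z$ for each register $z$. The length and the number of registers grow by a constant factor.*

These two lemmata and Lemma 3.1 are proved in Appendix A. All programs below use $O(1)$ registers. Each consists of loops with $O(1)$ running variables, subroutines are run one after another on copies of their arguments, and the nesting depth is bounded in terms of $d$. We therefore keep track of lengths only.

## 3 Realization of monotone functions

Fix powers of two $2\le V\le m$, and let $G=[\![0,m-1]\!]$ and $q=\log m$. A *record* is a triple $(s,z,v)$ with label $s\in G^d$, position $z\in G^d$, and value $v\in[\![1,V]\!]$. For a set $E$ of records, let
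$$h_E(s,y)=\max\{v:(s,z,v)\in E,\ z\le y\},$$
where the empty maximum is $0$. A monotone program *computes* a function of $(s,y)$ if it returns the value of that function on input $(s,-s,y)$, for all $s\in G^d$ and all $y\in\mathbb Z^d$ with $y_1,\dots,y_d<m$. The negative of $y$ is not supplied.

The first step is a table lookup whose key is available with both signs.

**Lemma 3.1.** *Let $E$ consist of $n\ge1$ records, each carrying an integer key, with at most $P$ records per key. There is a monotone program of length $O((\sqrt n+P)q)$ which, given additional inputs $k,-k$ with $k\in\mathbb Z$, computes $h_{E(k)}$. Here $E(k)$ is a subset of $E$ that contains all records with key $k$.*

We would like to use the grid cell containing $y$ as the key, but the negative of a cell index is a decreasing function of $y$. The next lemma recovers it from coarser functions on all inputs for which it is needed.

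**Lemma 3.2.** *Let $I\subseteq[\![1,d]\!]$. For $i\in I$, let $Q_i<m$ be a power of two and $c_i(y)=\lfloor y_i/Q_i\rfloor$. Let $E$ consist of $n\ge1$ records with values at most $j\le V$, of which at most $P$ share the same tuple $(s,(c_i(z))_{i\in I})$. Obtain $E^i$ from $E$ by replacing each $z_i$ by $Q_ic_i(z)$ and each value by $1$. Suppose that every $h_{E^i}$, $i\in I$, is computed by a monotone program of length at most $T$. Then*
$$h^*(s,y)=\begin{cases}j,&\text{if } z\le y\text{ and }c_i(z)<c_i(y)\text{ for some }(s,z,v)\in E,\ i\in I,\\ h_E(s,y),&\text{otherwise,}\end{cases}\tag{2}$$
*is computed by a monotone program of length $O((T+\sqrt n+P)q)$.*

*Proof.* For $i\in I$, compute
$$\lambda_i=h_{E^i}(s,y-Q_ie_i),\qquad \mu_i=h_{E^i}(s,y).$$
The first case of (2) occurs exactly when some $\lambda_i$ equals $1$. If some $\mu_i$ equals $0$, then $h_E(s,y)=0$. Call the input *critical* if $\lambda_i=0$ and $\mu_i=1$ for all $i\in I$. It suffices to compute a number $X$ that equals $h_E(s,y)$ on critical inputs and is arbitrary on the others, because then
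$$h^*=\min\Big\{j,\ j\sum_{i\in I}\lambda_i+\rho\Big(\min\{X,j\}+j\sum_{i\in I}(\mu_i-1)\Big)\Big\},$$
and this formula uses monotone operations only.

Consider a critical input and $i\in I$. Since $\mu_i=1$, we have $0\le c_i(y)<m/Q_i$. For integers $t<m$, let $\chi(t)$ be the value of $h_{E^i}(s,y)$ with $y_i$ replaced by $t$. This function is nondecreasing, depends only on $\lfloor t/Q_i\rfloor$, and satisfies $\chi(y_i-Q_i)=0$ and $\chi(y_i)=1$. Hence
$$\chi(t)=\mathbf 1\{\lfloor t/Q_i\rfloor\ge c_i(y)\}.\tag{3}$$

Start from $c^+=c^-=0$. For $p=m/(2Q_i),\,m/(4Q_i),\dots,1$, execute the monotone assignments
$$\beta^+\leftarrow\sigma(y_i+Q_ic^--Q_ip+1),\qquad \beta^-\leftarrow\chi\big(Q_i(c^++p)-1\big),$$
$$c^+\leftarrow c^++p\beta^+,\qquad c^-\leftarrow c^-+p(\beta^--1).$$
Suppose that, before a step, $c^-=-c^+$ and $c^+$ is $c_i(y)$ rounded down to a multiple of $2p$. Then $\beta^+=\mathbf 1\{c_i(y)\ge c^++p\}$, and (3) gives $\beta^-=1-\beta^+$. The same statement therefore holds after the step with $p$ in place of $2p$. The loop ends with $c^\pm=\pm c_i(y)$, after at most $q$ calls to $h_{E^i}$.

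Give each record the key whose base-$m$ digits are the entries of $(s,(c_i(z))_{i\in I})$. The key $k$ of $(s,y)$ and its negative are nonnegative linear combinations of the quantities now available. Let $X$ be the output of Lemma 3.1. On a critical input, all records with label $s$ and $z\le y$ have key $k$, since all $\lambda_i$ vanish. Thus $X=h_E(s,y)$. □

When all values equal $1$, the function in (2) with $j=1$ is $h_E$ itself, so the construction can be iterated.

**Lemma 3.3.** *Let $R\in[m^{1/3},m]$ be a power of two. If $E$ consists of at most $n$ records, all of value $1$, then $h_E$ is computed by a monotone program of length $O((\sqrt n+R^{d-1})q^{2d+1})$.*

*Proof.* Say that $E$ has type $\kappa\in\{0,1,2\}^d$ if $R^{\kappa_i}$ divides $z_i$ for all records and all $i$. We prove the bound with $q^{t+1}$ in place of $q^{2d+1}$ by induction on $t=2d-\sum_i\kappa_i$. This suffices, as every $E$ has type $0$.

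We may assume that $E$ is nonempty. Discard all records whose position is not minimal among those with the same label. This does not change $h_E$. Apply Lemma 3.2 with
$$j=1,\qquad I=\{i:R^{\kappa_i+1}<m\},\qquad Q_i=R^{\kappa_i+1}.$$
Once $s$ and $(c_i(z))_{i\in I}$ are fixed, each coordinate of $z$ takes at most $R$ values. Two minimal positions cannot differ in the first coordinate alone, so we may take $P=R^{d-1}$.

Since $R^3\ge m$, we have $\kappa_i\le1$ for $i\in I$. In particular $I=\emptyset$ when $t=0$. For $i\in I$, the set $E^i$ has type $\kappa+e_i$ and at most $n$ records, so the induction hypothesis applies to it. □

Applying Lemma 3.3 to each level set separately would not give the exponent (1). We save more by letting several levels share one lookup. Put
$$S=m^{d/2}+\big(Vm^{d-1}\big)^{d/(2d-1)}.$$
A *dyadic interval* of length $w=2^r$ is a set $[\![aw,(a+1)w-1]\!]\subseteq G$ with $a\in\mathbb Z$.

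**Proposition 3.4.** *Partition $G^d$ into the products $Y_s$ of dyadic intervals of lengths $w_1,\dots,w_d$, indexed by distinct labels $s\in G^d$. Let the functions $h_s:Y_s\to[\![0,V]\!]$ be nondecreasing. There is a monotone program of length $O(Sq^{2d+3})$ that maps $(s,-s,y)$ to $h_s(y)$ whenever $y\in Y_s$.*

*Proof.* For $d\ge2$, let $R$ be the least power of two with $R\ge(m^d/V)^{1/(2d-1)}$. For $d=1$, let $R=m$. In both cases $m^{1/3}\le R\le m$ and
$$\sqrt{Vm^d/R}+VR^{d-1}=O(S).\tag{4}$$

Let $E$ contain the record $(s,z,h_s(z))$ whenever $z\in Y_s$, $h_s(z)\ge1$, and $h_s(z')<h_s(z)$ for all other points $z'\le z$ of $Y_s$. Then $h_s(y)=h_E(s,y)$ on $Y_s$. Moreover,

$(*)$ records with the same label on a common axis-parallel line have distinct values.

Let $I=\{i:w_i>R\}$ and $Q_i=R$. For $i\in I$, let $z^{\uparrow i}\in Y_s$ be $z$ with $z_i$ replaced by $Rc_i(z)+R-1$. Define the *slack* of a record $(s,z,v)$ as
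$$\zeta=\min_{i\in I}h_s(z^{\uparrow i})-v\ge0,$$
with $\zeta=\infty$ if $I=\emptyset$. Let $A$ be the largest power of two not exceeding $\min\{\zeta+1,V\}$, let $j=A\lceil v/A\rceil$, and place the record in the group $E_{A,j}$. The values in this group lie in $[\![j-A+1,j]\!]$, and
$$j\le v+A-1\le h_s(z^{\uparrow i})\qquad\text{for all }i\in I.\tag{5}$$

For each nonempty group, let $h^*_{A,j}$ be the function (2). It is at least $h_{E_{A,j}}$. It is also at most $h_s$ on $Y_s$, because in the first case of (2) we have $y\ge z^{\uparrow i}$, and hence $h_s(y)\ge j$ by (5). Consequently,
$$h_s(y)=\max_{A,j}h^*_{A,j}(s,y),\qquad y\in Y_s.$$

We process the groups one after another and keep the running maximum $a$. Since $x=h^*_{A,j}(s,y)$ lies in $\{0\}\cup[\![j-A+1,j]\!]$, an update takes $O(A)$ monotone operations:
$$\max\{a,x\}=\min\{a+x,\,j-A\}+\sum_{t=j-A+1}^{j}\sigma\big(\sigma(a-t+1)+\sigma(x-t+1)\big)+\rho(a-j).$$

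It remains to bound the length. The records of $E_{A,j}$ with given $(s,(c_i(z))_{i\in I})$ lie on at most $R^{d-1}$ lines in direction $e_1$. By $(*)$, there are at most $AR^{d-1}$ of them. Lemmata 3.2 and 3.3 therefore handle this group in length
$$O\Big(\big(\sqrt{|E_{A,j}|}+AR^{d-1}\big)q^{2d+2}\Big).$$
For fixed $A$ there are at most $V/A$ groups. With $n_A=\sum_j|E_{A,j}|$, the Cauchy–Schwarz inequality bounds their total length by
$$O\Big(\big(\sqrt{Vn_A/A}+VR^{d-1}\big)q^{2d+2}\Big).\tag{6}$$

For $A=V$ we use $n_V\le m^d$. For $A<V$, each record counted by $n_A$ satisfies $0\le h_s(z^{\uparrow i})-v<2A$ for some $i\in I$. For given $i$ there are $m^d/R$ possible points $z^{\uparrow i}$, and by $(*)$ each accounts for at most $2A$ such records. Thus $n_A\le2dAm^d/R$. By (4), the quantity (6) is $O(Sq^{2d+2})$ in both cases. Summing over the at most $q+1$ values of $A$ completes the proof. □

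## 4 Certified approximation of Hölder functions

We now reduce arbitrary functions to monotone ones. For $\varphi:G\to\mathbb R$, $s\in G$, and $\eta\in\{+,-\}$, define the envelope
$$(T^{s,\eta}\varphi)(x)=\begin{cases}\max_{\langle s,x\rangle}\varphi,&\text{if }\eta(x-s)\ge0,\\ \min_{\langle s,x\rangle}\varphi,&\text{otherwise,}\end{cases}$$
where $\langle s,x\rangle$ is the set of integers between $s$ and $x$, endpoints included. The envelope is nondecreasing in $\eta x$.

We combine envelopes with the median, in the form of the monotone program
$$\operatorname{med}(a,b,c)=\sum_{t=1}^V\sigma\big(\sigma(a-t+1)+\sigma(b-t+1)+\sigma(c-t+1)-1\big)$$
of length $O(V)$. For real arguments and $M\in[\![0,V]\!]$, its output is at most $M$ if two of the arguments are at most $M$. Likewise, it is at least $M$ if two of the arguments are at least $M$.

**Proposition 4.1.** *For every $g:G^d\to[\![0,V]\!]$, there is a program of length $O(Sq^{3d+3})$ whose interval output on each box $B=[l,u]$ with $l,u\in G^d$ is contained in $[\min_{B\cap G^d}g,\ \max_{B\cap G^d}g]$.*

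*Proof.* For a scalar input $x$, let $a_0=0$ and
$$s_r=a_r+2^{q-r-1},\qquad a_{r+1}=a_r+2^{q-r-1}\sigma(x-s_r+1),\qquad 0\le r<q,$$
and let $s_q=a_q$. This is a binary search for $x$. Run it on an interval $[l,u]$ with endpoints in $G$, and let $r^*$ be the largest $r$ such that $l$ and $u$ lie in a common dyadic interval of length $2^{q-r}$. For $r<r^*$, the comparison with $s_r$ has the same outcome on all of $[l,u]$. By induction, the intervals obtained for $s_0,\dots,s_{r^*}$ are single points, and for $r\le r^*$ the point $s_r$ identifies the dyadic interval of length $2^{q-r}$ that contains $l$ and $u$. Furthermore,
$$l\le s_{r^*}\le u.\tag{7}$$
Nothing is claimed about $s_r$ for $r>r^*$.

For $r\in[\![0,q]\!]^d$ and $\eta\in\{+,-\}^d$, we build a program $\Psi_{r,\eta}$. It first computes $s=(s_{r_i}(x_i))_{i=1}^d$ and $-s$, and then evaluates
$$h_{s,\eta}=T_1^{s_1,\eta_1}\cdots T_d^{s_d,\eta_d}g$$
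at $x$. Here $T_i$ acts on the $i$-th variable, and its anchor is the $i$-th entry of $s$. Maxima and minima over one variable preserve monotonicity in the others, so $h_{s,\eta}$ is nondecreasing in each $\eta_ix_i$. We replace $x_i$ by $m-1-x_i$ whenever $\eta_i=-$, which maps dyadic intervals to dyadic intervals, and carry out the evaluation by Proposition 3.4 with $w_i=2^{q-r_i}$.

Fix $B=[l,u]$, and let $r_i^*$ belong to $[l_i,u_i]$. Suppose that $r_i\le r_i^*$ for all $i$. Then $s$ is a single point, and by Lemma 2.4(i) the upper endpoint of the output of $\Psi_{r,\eta}$ is $h_{s,\eta}(x^\eta)$. Here $x_i^\eta=u_i$ if $\eta_i=+$ and $x_i^\eta=l_i$ otherwise. The lower endpoint is the value at the opposite corner.

Call $(r_i,\eta_i)$ *safe* if $r_i\le r_i^*$ and either $\eta_i=+$ and $s_{r_i}\ge l_i$, or $\eta_i=-$ and $s_{r_i}\le u_i$. For a safe pair and every $\varphi$,
$$(T^{s_{r_i},\eta_i}\varphi)(x_i^\eta)\le\max_{[\![l_i,u_i]\!]}\varphi.\tag{8}$$
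Indeed, the left-hand side is either a maximum over a subset of $[\![l_i,u_i]\!]$ or a minimum over a set containing $x_i^\eta$. Let $M=\max_{B\cap G^d}g$. If all $d$ pairs are safe, then $d$ applications of (8) show that the upper endpoint of $\Psi_{r,\eta}$ is at most $M$.

Given programs $\Theta_{r,\pm}$ indexed by a scalar $r\in[\![0,q]\!]$, define their *merge* $Z_0$ by
$$Z_q=\Theta_{q,+},\qquad Z_r=\operatorname{med}(\Theta_{r,+},\Theta_{r,-},Z_{r+1}),\qquad r=q-1,\dots,0.$$
Suppose that the upper endpoint of $\Theta_{r,\eta}$ is at most $M$ for every pair $(r,\eta)$ that is safe in coordinate $i$. By (7), both signs are safe at $r=r_i^*$. The upper endpoint of $Z_{r_i^*}$ is therefore at most $M$, whatever happens for larger $r$. For each $r<r_i^*$ at least one sign is safe, because $l_i\le u_i$. The bound thus passes from $Z_{r+1}$ to $Z_r$, and finally to $Z_0$.

Now merge the programs $\Psi_{r,\eta}$ over $(r_d,\eta_d)$, merge the results over $(r_{d-1},\eta_{d-1})$, and so on. By the preceding paragraph, after each round the upper endpoint is at most $M$ whenever the remaining pairs are safe. After $d$ rounds it is at most $M$ unconditionally.

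For the lower endpoint, call $(r_i,+)$ safe if $s_{r_i}\le u_i$ and $(r_i,-)$ safe if $s_{r_i}\ge l_i$, again for $r_i\le r_i^*$. At the opposite corner, a safe envelope is at least $\min_{[\![l_i,u_i]\!]}\varphi$, and the same argument applies.

The program consists of $O(q^d)$ programs $\Psi_{r,\eta}$ and $O(q^d)$ medians. Since $V\le S$, its length is $O(Sq^{3d+3})$. □

The inclusion property now takes care of boxes with arbitrary real corners. Let $\mathcal H_{\alpha,d}$ be the set of functions $f:[0,1]^d\to[0,1]$ with $|f(x)-f(y)|\le\|x-y\|_\infty^\alpha$.

**Theorem 4.2.** *Let $d\in\mathbb N$, $\alpha\in(0,1]$, and let $\gamma$ be given by (1). There exists a constant $C>0$ such that, for all $f\in\mathcal H_{\alpha,d}$ and $\epsilon\in(0,1/2)$, there is a network that $\epsilon$-certifies $f$, has width at most $C$, and has depth and connectivity at most*
$$C\epsilon^{-\gamma}(\log(1/\epsilon))^{3d+3}.$$

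*Proof.* Let $V$ and $m$ be the least powers of two with $V\ge2/\epsilon$ and $m-1\ge(4/\epsilon)^{1/\alpha}$. Then $V\le m$ and $S=O(\epsilon^{-\gamma})$. Let $g(y)$ be an integer nearest to $Vf(y/(m-1))$, and let $\Pi$ be the program of Proposition 4.1. Use Lemma 2.3 to convert $x\mapsto\Pi((m-1)x)/V$ into a network $\Phi$. It has the stated size.

For a box $B\subseteq[0,1]^d$, let $B'$ be the smallest box with integer corners containing $(m-1)B$. Every point of $B'$ is within sup-distance $1$ of $(m-1)B$. By the inclusion property, the upper endpoint of $\Phi^\#(B)$ is at most
$$\frac1V\max_{B'\cap G^d}g\le\max_Bf+(m-1)^{-\alpha}+\frac1{2V}\le\max_Bf+\epsilon.$$
The lower endpoint is treated in the same way. □

**Remark 4.3.** *As in [16], some weights carry a number of bits that is polynomial in $1/\epsilon$. The constant $C$ is not claimed to be polynomial in $d$, so there is no conflict with the hardness result of [13].*

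## 5 Certification is not free

Consider a network of connectivity at most $W$. A neuron without a nonzero incoming weight or bias always carries the interval $\{0\}$ and can be deleted. We may therefore assume that there are at most $W$ hidden neurons. The arguments below use only that the neurons form an acyclic graph, so they also cover skip connections.

To a hidden neuron with preactivation interval $[a,b]$ we attach the two *switches* $\mathbf 1\{a<0\}$ and $\mathbf 1\{b>0\}$. The vector of all switches is the *state* of the input box. By the inclusion property, a switch that is on stays on when the box grows. Once the state and the signs of the weights are fixed, all interval endpoints are affine in the corners of the box and polynomial, of degree at most $W+1$, in the weights and biases. We write $U(B)$ for the upper endpoint of $\Phi^\#(B)$.

**Proposition 5.1.** *Let $f\in C([0,1]^d)$. Suppose that an axis-parallel line contains points $a,c,b$, in this order, with $\min\{f(a),f(b)\}-f(c)=H>0$, or that this holds for $-f$. Then every network that $\epsilon$-certifies $f$ has connectivity at least $H/(8\epsilon)-1/2$.*

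*Proof.* Negating the output if necessary, we may assume the first alternative. We consider only boxes within the line. For $t\in[0,H]$, let $l(t)$ and $u(t)$ be the points nearest to $c$, to its left and right respectively, at which $f$ equals $f(c)+t$. The box $B(t,t')=[l(t),u(t')]$ grows with $t$ and $t'$, and the maximum of $f$ over it is $f(c)+\max\{t,t'\}$.

Along the chain $B(t,t)$, the state changes at most $2W$ times. Hence there are $t<t'$ with $t'-t=H/(2W+1)$ such that $B(t,t)$ and $B(t',t')$ have the same state. The boxes $B(t,t')$ and $B(t',t)$ lie between them and so share this state. As $U$ is affine on boxes of a given state,
$$U(B(t,t))+U(B(t',t'))=U(B(t,t'))+U(B(t',t)).$$
Each term is within $\epsilon$ of the corresponding maximum of $f$. It follows that $t'-t\le4\epsilon$. □

Every continuous function that is not monotone along some axis-parallel line satisfies the hypothesis. For example, $(x-1/2)^2$ and $\cos(2\pi x)$ can be approximated with connectivity $O(\log(1/\epsilon))$ [15] and $O((\log(1/\epsilon))^2)$ [11], respectively, whereas certifying them requires connectivity at least of order $1/\epsilon$. Letting $\epsilon\to0$ also shows that no such function admits exact enclosures, a statement of the kind first obtained in [9].

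To reach the exponent (1), we count sign patterns. We use Warren's theorem [14] in the form given in [6]: any $M\ge W$ real polynomials of degree at most $D$ in $W$ variables realize at most $(8eDM/W)^W$ sign vectors in $\{-,0,+\}^M$.

Say that connectivity $W$ *shatters* the boxes $B_1,\dots,B_n$ if there are thresholds $\tau_1,\dots,\tau_n$ such that every vector in $\{0,1\}^n$ equals $(\mathbf 1\{U(B_i)>\tau_i\})_{i=1}^n$ for some network of connectivity at most $W$.

**Lemma 5.2.** *(i) If connectivity $W\ge1$ shatters $n$ boxes, then $n=O(W^2+W\log(2nW))$.*

*(ii) Let $d\ge2$, $k\in\mathbb N$, and $K\ge1$. Let $Z\subseteq[0,1)^d$ consist of $n$ points, with at most $Kn/k^d$ in each of the $k^d$ half-open grid cubes of side $1/k$. If connectivity $W\ge1$ shatters the boxes $[0,z]$, $z\in Z$, then*
$$n\le C\big(Wk^{d-1}+W^2/k+W\log(2nW)\big),\tag{9}$$
*where $C$ depends only on $d$ and $K$.*

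*Proof.* Number the hidden neurons in topological order. A nonzero parameter is located by its source and its target, so there are $2^{O(W\log(2W))}$ ways to choose the locations and signs of the parameters. Fix one such choice.

Suppose that each of at most $n$ boxes comes with a list of at most $2^t$ states that contains its true state. For each box and each listed state, form the polynomials that give the at most $2W$ preactivation endpoints and $U(B_i)-\tau_i$. The polynomials belonging to a neuron depend only on the switches of earlier neurons. Their signs therefore determine the true state, neuron by neuron, and then the output bit. By Warren's theorem, the number of bit vectors on these boxes is at most
$$2^{Wt+O(W\log(2nW))}.\tag{10}$$
Taking $t=2W$ proves (i).

For (ii), we first fix the states of the boxes $[0,v/k]$ for all $v\in[\![0,k]\!]^d$. Each switch is on for an upward closed set of points $v$. Such a set is determined by its $(k+1)^{d-2}$ two-dimensional sections, and each section is described by a lattice path of length $2(k+1)$. Hence there are $2^{O(Wk^{d-1})}$ possibilities for all switches together.

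Call a switch *undecided* in a grid cube if it is off at the lowest corner and on at the highest corner. Every other switch is constant over the boxes $[0,z]$ with $z$ in the cube, and its value has already been fixed. The cubes fall into at most $dk^{d-1}$ diagonal chains, in which the highest corner of one cube is the lowest corner of the next. A switch is undecided in at most one cube of each chain. There are thus at most $2dWk^{d-1}$ pairs of a cube and a switch undecided in it.

Let $t=4dKW/k$. At most $k^d/(2K)$ cubes have more than $t$ undecided switches. They contain at most $n/2$ points of $Z$, whose bits we allow to be arbitrary. Each remaining point has at most $2^t$ possible states, so (10) applies. Altogether,
$$n\le O(Wk^{d-1})+n/2+4dKW^2/k+O(W\log(2nW)),$$
which gives (9). □

It remains to find Hölder functions that force shattering.

**Theorem 5.3.** *Let $d\in\mathbb N$, $\alpha\in(0,1]$, and let $\gamma$ be given by (1). There exist constants $c,\epsilon_0>0$ such that, for all $\epsilon\in(0,\epsilon_0)$, there is an $f\in\mathcal H_{\alpha,d}$ for which every $\epsilon$-certifying network has connectivity at least $c\epsilon^{-\gamma}$.*

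*Proof.* Suppose that connectivity $W$ suffices for all $f\in\mathcal H_{\alpha,d}$. Let $m=\lfloor(6\epsilon)^{-1/\alpha}\rfloor$ and $\Lambda=\frac1m[\![0,m-1]\!]^d$. For $J\subseteq\Lambda$, put
$$\phi_J(x)=\max_{z\in J}\rho\big(3\epsilon-\tfrac12\|x-z\|_\infty^\alpha\big),\qquad\phi_\emptyset=0.$$
This function has Hölder constant at most $1/2$, and the term belonging to $z$ vanishes unless $\|x-z\|_\infty<1/m$. In particular, $\phi_J(z)=3\epsilon\,\mathbf 1\{z\in J\}$ on $\Lambda$. Connectivity $W$ therefore shatters the $m^d$ boxes $\{z\}$, with thresholds $3\epsilon/2$. Lemma 5.2(i) gives $W\ge c\epsilon^{-d/(2\alpha)}$, which is the claim for $\alpha\le1/2$.

For $d=1$ and $\alpha>1/2$ we have $\gamma=1$, and the claim follows from Proposition 5.1 with $f(x)=|x-1/2|$.

Now let $d\ge2$ and $\alpha>1/2$. Set $\Delta=d+\lceil6d\epsilon m\rceil$ and
$$\psi(x)=\frac1{2d}\sum_{i=1}^dx_i,\qquad Z=\Big\{z\in\Lambda:\ \Delta\text{ divides }m\sum_{i=1}^dz_i\Big\}.$$
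For $J\subseteq Z$ and small $\epsilon$, the function $f_J=\psi+\phi_J$ belongs to $\mathcal H_{\alpha,d}$. If $z\in J$, then $\max_{[0,z]}f_J\ge\psi(z)+3\epsilon$.

If $z\in Z\setminus J$, we claim that $\max_{[0,z]}f_J\le\psi(z)$. Only points $x\le z$ with $\phi_J(x)>0$ need to be checked. For such a point, some $z'\in J$ satisfies $\|x-z'\|_\infty<1/m$. As $z$ and $z'$ lie in $\Lambda$, this forces $z'\le z$. Since $z'\ne z$, their coordinate sums differ by at least $\Delta/m$. Hence
$$f_J(x)\le\psi(z')+\frac1{2m}+3\epsilon\le\psi(z)-\frac{\Delta-d}{2dm}+3\epsilon\le\psi(z).$$
Connectivity $W$ therefore shatters the boxes $[0,z]$, $z\in Z$, with thresholds $\psi(z)+3\epsilon/2$.

Since $\alpha\le1$, the product $\epsilon m$ is bounded away from zero, so $\Delta\asymp\epsilon m$. Every $\Delta$-th point of an axis-parallel line of $\Lambda$ belongs to $Z$. For small $\epsilon$ this gives
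$$n=|Z|\asymp m^d/\Delta\asymp\epsilon^{-(d-1+\alpha)/\alpha}.$$
Choose $k=\lceil n^{1/(2d-1)}\rceil$. Because $\alpha>1/2$, we have $k=O(1/\epsilon)=O(m/\Delta)$. A cube of side $1/k$ therefore contains at most
$$\Big(\frac mk+1\Big)^{d-1}\Big(\frac m{k\Delta}+1\Big)=O\big(n/k^d\big)$$
points of $Z$, and Lemma 5.2(ii) applies with $K=O(1)$.

If $W\le\delta k^d$ with $\delta\le1$, then the right-hand side of (9) is $O(\delta k^{2d-1}+\delta k^d\log(2k))=O(\delta n)$, as $d\ge2$. This is impossible for a sufficiently small constant $\delta$. Hence
$$W>\delta k^d\ge\delta n^{d/(2d-1)}\ge c\epsilon^{-\gamma}.\qquad\square$$

Theorems 4.2 and 5.3 determine the exponent for all $d$ and all $\alpha\le1$. They do not decide whether the logarithmic factor is necessary, and we have not determined the exponent for smoothness above one.

## A Proofs

### A.1 Proof of Lemma 2.3

*Proof.* Choose $K$ such that all intervals in the run on $B_0$ lie in $[-K,K]$. By the inclusion property, the same holds for all $B\subseteq B_0$. The $t$-th hidden layer has one neuron per register, which holds the content of that register after $t-1$ assignments, plus a known offset.

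A register that has just been assigned $\rho(z')$ gets offset $0$, and its neuron applies the ReLU. All other registers get offset $K$. Their preactivation intervals are then nonnegative and pass through $\rho^\#$ unchanged. The biases of the next layer remove the offsets, which does not affect the lengths of the intervals. The last affine map reads the output register. □

### A.2 Proof of Lemma 2.4

*Proof.* Each operation of a monotone program computes the lower endpoint of its result by applying that operation to the lower endpoints of its arguments, and likewise for upper endpoints. This proves (i).

For (ii), write a term $az'$ with $a<0$ as $|a|(-z')$. Both $az'+bz''+c$ and its negative are then affine combinations of the maintained registers with nonnegative coefficients. For the ReLU, use $-\rho(z')=\min\{-z',0\}$. □

### A.3 Proof of Lemma 3.1

*Proof.* Go through the keys in increasing order and collect their records into blocks. Close a block once it has at least $\sqrt n$ records, without ever splitting a key. There are at most $\sqrt n+1$ blocks, each with at most $N=\lceil\sqrt n\rceil+P$ records. Let $k_t$ be the least key in block $t$.

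Sort each block by decreasing value and pad it to length $N$ with dummy records of value $0$. Denote the result by $(s^\nu,z^\nu,v^\nu)_{\nu=1}^N$, and let $\delta^\nu=v^\nu-v^{\nu+1}\in[\![0,V]\!]$, with $v^{N+1}=0$. Concatenate the binary expansions of the entries of $(s^\nu,z^\nu,\delta^\nu)_{\nu=1}^N$, with $q+1$ bits each, into an integer $\theta_t$.

An ordinary program of length $O(\sqrt n)$ computes
$$\theta=\theta_1+\sum_{t\ge2}(\theta_t-\theta_{t-1})\,\sigma(k-k_t+1).$$
This is the code of a block $E(k)$ that contains all records with key $k$. For an integer $0\le\theta<2^{p+1}$, the bit of weight $2^p$ is $\sigma(\theta-2^p+1)$, and it can be read and removed in $O(1)$ steps. In $N$ rounds of length $O(q)$, the program can thus produce, one round at a time, the number $\delta^\nu$ and the vector
$$\tilde z^\nu=z^\nu+m\|s-s^\nu\|_1e_1.$$
Since $y_1<m$, we have $\tilde z^\nu\le y$ if and only if $s^\nu=s$ and $z^\nu\le y$.

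So far only $s$ and $k$ have been used, and both are given with their negatives. By Lemma 2.4(ii), a monotone program can therefore produce $\delta^\nu$ and $-\tilde z^\nu$. Start from $o=X=0$, and append to round $\nu$ the monotone assignments
$$o\leftarrow\sigma\Big(o+\rho\Big(\sum_{i=1}^d\sigma(y_i-\tilde z_i^\nu+1)-d+1\Big)\Big),\qquad X\leftarrow X+\rho\big(\delta^\nu+V(o-1)\big).$$
The flag $o$ changes from $0$ to $1$ in the first round $\nu_0$ with $\tilde z^{\nu_0}\le y$. If there is no such round, $X$ remains $0$. Otherwise the final value of $X$ is $\sum_{\nu\ge\nu_0}\delta^\nu=v^{\nu_0}$. In both cases $X=h_{E(k)}(s,y)$. □

## References

[1] M. Baader, M. Mirman, and M. Vechev. Universal approximation with certified networks. *ICLR*, 2020.

[2] M. Baader, M. N. Müller, Y. Mao, and M. Vechev. Expressivity of ReLU-networks under convex relaxations. *ICLR*, 2024.

[3] P. L. Bartlett, V. Maiorov, and R. Meir. Almost linear VC-dimension bounds for piecewise polynomial networks. *Neural Computation*, 10, 1998.

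[4] S. J. Berkowitz. On some relationships between monotone and non-monotone circuit complexity. Technical report, University of Toronto, 1982.

[5] B. Chazelle and B. Rosenberg. Computing partial sums in multidimensional arrays. *Symposium on Computational Geometry*, 1989.

[6] P. W. Goldberg and M. R. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 18, 1995.

[7] S. Gowal et al. On the effectiveness of interval bound propagation for training verifiably robust models. arXiv:1810.12715, 2018.

[8] C. Ikenmeyer, B. Komarath, C. Lenzen, V. Lysikov, A. Mokhov, and K. Sreenivasaiah. On the complexity of hazard-free circuits. *Journal of the ACM*, 66, 2019.

[9] M. Mirman, M. Baader, and M. Vechev. The fundamental limits of neural networks for interval certified robustness. *Transactions on Machine Learning Research*, 2022.

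[10] M. Mirman, T. Gehr, and M. Vechev. Differentiable abstract interpretation for provably robust neural networks. *ICML*, 2018.

[11] D. Perekrestenko, P. Grohs, D. Elbrächter, and H. Bölcskei. The universal approximation power of finite-width deep ReLU networks. arXiv preprint, 2018.

[12] G. Vardi, G. Yehudai, and O. Shamir. On the optimal memorization power of ReLU neural networks. *ICLR*, 2022.

[13] Z. Wang, A. Albarghouthi, G. Prakriya, and S. Jha. Interval universal approximation for neural networks. *POPL*, 2022.

[14] H. E. Warren. Lower bounds for approximation by nonlinear manifolds. *Transactions of the American Mathematical Society*, 133, 1968.

[15] D. Yarotsky. Error bounds for approximations with deep ReLU networks. *Neural Networks*, 94, 2017.

[16] D. Yarotsky. Optimal approximation of continuous functions by very deep ReLU networks. *COLT*, 2018.
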